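# A Short Proof of the Gaussian Approximation for the Jackknife K-Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give a short, self-contained proof that the jackknife K-statistic of Navjeevan (2023) is approximated in distribution by its Gaussian analog, under both the null and local alternatives. The argument compares the numerator and denominator jointly through their characteristic function, and divides only after passing to a weak limit. With one endogenous variable it gives the original theorem in full, without one of its design conditions. The same argument covers several endogenous variables, with sixth moments in place of exponential tails. Counterexamples show that the original multivariate statement is false as printed, and I prove it with the missing hypotheses supplied.

**Keywords:** Instrumental Variables, Weak Identification, Lindeberg Method

**JEL Codes:** C12, C26, C36

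## 1. Introduction

The justification for a weak-identification-robust test usually depends on how many instruments there are. The K-statistics of Kleibergen (2002, 2005) were designed for a small number, while the tests of Mikusheva and Sun (2022) and Matsushita and Otsu (2024) let the number diverge. Navjeevan (2023) proposes a jackknife K-statistic that needs neither regime. The main result of that paper is that the statistic behaves asymptotically as though the data were Gaussian. It appears as Theorem 5.1 for one endogenous variable and as Theorem 5.3 for several. Lim, Wang and Zhang (2024) obtain a result of the same kind for an Anderson–Rubin statistic, which is a quadratic form. The jackknife K-statistic is instead a ratio, and its denominator can remain random and come close to zero.

The only proof I know is the original one, which carries this ratio through the replacement argument of Lindeberg (1922). Write $N$ for the numerator and $D$ for the denominator. In the scalar case that proof interpolates $N^2-aD$. This requires martingale bounds on the sixth moment of $N$, a second interpolation for $D$, and a density estimate of Götze et al. (2019). The vector case has a separate proof, which uses a smoothing bandwidth depending on $\det D$, third derivatives of matrix inverses and determinants, and concentration inequalities for polynomials.

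All of these steps can be avoided. The pair $(N,D)$ need not converge, but it is tight and has fixed dimension, so it converges along subsequences. It therefore suffices to compare *linear* functions of $(N,D)$ with their Gaussian versions and to check that the limiting denominator is invertible. The continuous mapping theorem then handles both the ratio and the estimation error. Invertibility follows from Jensen's inequality, with no distinction between strong and weak identification.

The ingredients have precedents. The statistic, its Gaussian analog, the conditioning argument for that analog, and the isolation of one observation's contribution to $N$ and $D$ are from Navjeevan (2023). Replacement for nonlinear functions is developed by Chatterjee (2006) and Mossel, O'Donnell and Oleszkiewicz (2010), and for vectors of polynomials by Nourdin, Peccati and Reinert (2010). Subsequence arguments are standard under weak identification; see Andrews and Guggenberger (2017) for Kleibergen's test. Small-ball bounds like the one proved below also follow from Carbery and Wright (2001). Controlling a smallest singular value by the distance from each column to the span of the others is a familiar random matrix device (Rudelson and Vershynin, 2009). No result from these papers is used in the proof.

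Section 2 defines the statistics. Section 3 states the theorem and compares it with the original statements, and Section 4 concludes. Appendix A contains the whole proof and Appendix B the counterexamples.

**Notation.** The Euclidean or operator norm is $|\cdot|$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Weak convergence is $\rightsquigarrow$, the semidefinite order is $\succeq$, and $\iota=\sqrt{-1}$. The number $d$ of endogenous variables and the constant $c>1$ are fixed, while the rest of the model may vary with $n$. Constants $C$ may change between uses but never depend on $n$ or on an observation index.

## 2. Model and Setup

The instruments $z_i$ are treated as fixed, and their dimension is unrestricted. Independent observations satisfy
$$
y_i=x_i'\beta+\varepsilon_i,\qquad x_i=\Pi_i+v_i\in\mathbb R^d,
$$
where $\varepsilon_i$ and $v_i$ have mean zero. To test $H_0:\beta=\beta_0$, put
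$$
e_i=y_i-x_i'\beta_0,\qquad \rho(z_i)=\frac{\operatorname{Cov}(x_i,e_i)}{\operatorname{Var}(e_i)},\qquad r_i=x_i-\rho(z_i)e_i .
$$
Then $\operatorname{Cov}(r_i,e_i)=0$ whether or not $H_0$ holds. Write
$$
\mu_i=\mathbb Ee_i=\Pi_i'(\beta-\beta_0),\qquad \kappa_i^2=\mathbb Ee_i^2,\qquad \eta_i=e_i-\mu_i,\qquad \zeta_i=r_i-\mathbb Er_i .
$$
Let $\hat r_i$ be the version of $r_i$ that uses an estimate $\hat\rho$. Let $(\tilde e_i,\tilde r_i)$ be independent Gaussian vectors with the same means and covariances as $(e_i,r_i)$. The arrays $\tilde e$ and $\tilde r$ are uncorrelated and jointly Gaussian, hence independent.

### 2.1. Test Statistic

Let $H=[h_{ij}]$ be a nonzero, nonrandom $n\times n$ matrix with zero diagonal. Define
$$
s_\ell^{-2}=\max_i\mathbb E\Big(\sum_jh_{ij}r_{\ell j}\Big)^2,\qquad S=\operatorname{diag}(s_1,\dots,s_d),\qquad W_i=S\sum_jh_{ij}r_j ,
$$
so that $\mathbb E|W_i|^2\le d$. Define $\hat W_i$ and $\tilde W_i$ in the same way from $\hat r$ and $\tilde r$, keeping $S$ unchanged. Set
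$$
N=\frac1{\sqrt n}\sum_ie_iW_i,\quad D=\frac1n\sum_ie_i^2W_iW_i',\quad
\tilde N=\frac1{\sqrt n}\sum_i\tilde e_i\tilde W_i,\quad \tilde D=\frac1n\sum_i\kappa_i^2\tilde W_i\tilde W_i' ,
$$
and let $(\hat N,\hat D)$ be $(N,D)$ with $\hat W_i$ in place of $W_i$.

Let $\psi(x,V)=V^{-1/2}x$ if $V$ is positive definite, and $\psi(x,V)=0$ otherwise. The jackknife K-statistic and its Gaussian analog are
$$
\mathrm{JK}(\beta_0)=|\psi(\hat N,\hat D)|^2,\qquad \mathrm{JK}_G(\beta_0)=|\psi(\tilde N,\tilde D)|^2 .
$$
The factors $S$ and $n$ cancel, so these are the statistics of Navjeevan (2023).

## 3. Limiting Behavior of the Test Statistic

### 3.1. Assumptions

The following bounds are required for all $n$, $i$ and $\ell$.

**Assumption 1 (Moments).** (i) $\mathbb E\eta_i^6+\mathbb E|\zeta_i|^4\le c$ and $\operatorname{Var}(e_i)\ge c^{-1}$; (ii) $\operatorname{Var}(r_i)\succeq c^{-1}I_d$; (iii) $|\mu_i|\le c$.

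**Assumption 2 (Balanced Design).** (i) $n^{-1}\sum_i\mathbb E[W_iW_i']\succeq c^{-1}I_d$; (ii) the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $HH'$ satisfy $\sum_{k\ge d}\lambda_k\ge c^{-1}\sum_{k\ge1}\lambda_k$.

Part (i) is the first of the original balanced-design conditions. Part (ii) holds automatically when $d=1$. When $d=2$ it follows, after enlarging $c$, from the original eigenvalue condition
$$
\sum_{k\ge2}\lambda_k^2\ge c^{-1}\sum_{k\ge1}\lambda_k^2, \tag{3.1}
$$
because (3.1) gives $\sum_{k\ge2}\lambda_k\ge(\sum_{k\ge2}\lambda_k^2)^{1/2}\ge c^{-1/2}\lambda_1$.

**Assumption 3 (Local Identification).** (i) $P:=\mathbb E|n^{-1/2}\sum_i\mu_iW_i|^2\le c$; (ii) $\mathbb E(s_\ell\sum_jh_{ji}e_j)^2\le c$.

**Assumption 4 (Estimation Error).** Both $\Delta_N:=|\hat N-N|$ and $\Delta_D:=n^{-1}\sum_ie_i^2|\hat W_i-W_i|^2$ tend to zero in probability.

Assumptions 3 and 4 are the original high-level assumptions of the same names, in vector notation.

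### 3.2. Main Result

**Theorem 1 (Uniform Approximation).** *Under Assumptions 1–4,*
$$
\sup_{a\in\mathbb R}\big|\Pr(\mathrm{JK}(\beta_0)\le a)-\Pr(\mathrm{JK}_G(\beta_0)\le a)\big|\to0 .
$$
*If $H_0$ holds, then $\mathrm{JK}(\beta_0)\rightsquigarrow\chi^2_d$.*

For $d=1$ this contains Theorem 5.1 of Navjeevan (2023). That theorem imposes Assumptions 2(i), 3 and 4. It also bounds $\Pi_i$ and $\beta-\beta_0$, and requires $c^{-1}\le\mathbb E|\eta_i|^p|\zeta_i|^q\le c$ for nonnegative integers with $p+q\le6$. These bounds imply Assumption 1. Its further condition (3.1) is not needed.

For general $d$, Theorem 1 gives the conclusion of Theorem 5.3 of that paper, with Assumption 1(i) replacing its sub-exponential tail conditions. However, Theorem 5.3 as printed omits Assumptions 1(ii) and 1(iii), although both are part of the scalar theorem. It also imposes (3.1) regardless of $d$. Each of these must be corrected.

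**Proposition 1 (Counterexamples).** *The conclusion of Theorem 1 can fail under the printed hypotheses of Theorem 5.3 of Navjeevan (2023), with $\rho$ known. This can happen when the only part of Assumptions 1–4 that is violated is (a) Assumption 2(ii), for any $d\ge3$; (b) Assumption 1(ii), for $d=2$; or (c) Assumption 1(iii), for any $d\ge2$.*

**Remark 1.** The role of Assumption 2(ii) is to make the weak limits of $D$ nonsingular, and any condition with that effect can replace it. Under $H_0$, nonsingularity is also necessary if nothing is known about $\hat r$ beyond Assumption 4.

To see this, suppose the $\chi^2_d$ limit holds for every $\hat r$ satisfying that assumption, including $\hat r=r$. Take any $\delta_n\downarrow0$. On the event $\{\lambda_{\min}(D)\le\delta_n\}$, let $a$ be a unit eigenvector for $\lambda_{\min}(D)$ and set $\hat r_j=S^{-1}(I-aa')Sr_j$. Elsewhere set $\hat r=r$. Then $\Delta_D\le\delta_n$ and $\Delta_N^2\le\delta_n|\psi(N,D)|^2\to_p0$, so Assumption 4 holds. But $\mathrm{JK}(\beta_0)=0$ on the event, so its probability must tend to zero.

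## 4. Conclusion

The Gaussian approximation for the jackknife K-statistic follows from one replacement bound and one negative-moment bound. The argument applies to any fixed number of endogenous variables, and shows that the rank condition on $H$ must depend on that number. Like the two original theorems, it is qualitative. I do not address the rate for the infeasible scalar statistic that Navjeevan (2023) states in a separate remark.

## Appendix A. Proof of Theorem 1

I first deduce the theorem from two lemmas and then prove them.

**Lemma A.1 (Replacement).** *Under Assumptions 1 and 3(ii), for each fixed $t\in\mathbb R^d$ and symmetric $B\in\mathbb R^{d\times d}$,*
$$
\mathbb E\exp\{\iota(t'N+\operatorname{tr}BD)\}-\mathbb E\exp\{\iota(t'\tilde N+\operatorname{tr}B\tilde D)\}=O(n^{-1/2}).
$$

**Lemma A.2 (Gaussian Denominator).** *Under Assumptions 1 and 2, $\tilde D$ is almost surely positive definite and $1/\lambda_{\min}(\tilde D)=O_p(1)$.*

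*Proof of Theorem 1.* The arrays $\tilde W$ and $W$ have the same first two moments, and $\tilde e$ is independent of $\tilde W$. Hence
$$
\mathbb E|\tilde N|^2=P+\frac1n\sum_i\operatorname{Var}(e_i)\,\mathbb E|W_i|^2\le C,\qquad \mathbb E\operatorname{tr}\tilde D\le C .
$$
Every subsequence therefore has a further subsequence along which $(\tilde N,\tilde D)\rightsquigarrow(N_*,D_*)$ for some limit. It suffices to prove the approximation along such a subsequence.

Lemma A.1 and Lévy's continuity theorem give $(N,D)\rightsquigarrow(N_*,D_*)$. By Cauchy–Schwarz and Assumption 4,
$$
|\hat N-N|+|\hat D-D|\le\Delta_N+\Delta_D+2(\Delta_D\operatorname{tr}D)^{1/2}\to_p0 ,
$$
so $(\hat N,\hat D)$ has the same limit. By Lemma A.2, $D_*$ is almost surely positive definite. The continuous mapping theorem now shows that $\psi(\hat N,\hat D)$ and $\psi(\tilde N,\tilde D)$ both converge weakly to $Z=\psi(N_*,D_*)$.

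Given $\tilde r$, the vector $\psi(\tilde N,\tilde D)$ is Gaussian with covariance
$$
\tilde D^{-1/2}\Big(\frac1n\sum_i\operatorname{Var}(e_i)\tilde W_i\tilde W_i'\Big)\tilde D^{-1/2}\succeq C^{-1}I_d , \tag{A.1}
$$
since $\operatorname{Var}(e_i)\ge C^{-1}\kappa_i^2$. Its density is thus bounded by a constant. By the portmanteau theorem, $\Pr(Z\in O)\le C\operatorname{vol}(O)$ for every open set $O$. Spheres therefore have probability zero, and $|Z|^2$ has a continuous distribution function. Convergence to a continuous distribution function is uniform (Pólya's theorem). Applying this to both statistics proves the approximation.

Under $H_0$, the conditional mean of $\psi(\tilde N,\tilde D)$ is zero and the covariance in (A.1) equals $I_d$. Hence $\mathrm{JK}_G(\beta_0)\sim\chi_d^2$. ∎

### A.1. Proof of Lemma A.1

Constants here may depend on $t$ and $B$. Replace the triples $(e_j,r_j,e_j^2)$ by $(\tilde e_j,\tilde r_j,\kappa_j^2)$ one at a time, taking the Gaussian variables independent of the data. At any stage, denote the current triples by $(e_j,r_j,q_j)$, define $\eta_j,\zeta_j,W_j$ from them, and put
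$$
T=\sum_j\Big(\frac1{\sqrt n}\,e_j\,t'W_j+\frac1n\,q_j\,W_j'BW_j\Big).
$$
It suffices to show that each replacement changes $\mathbb E\exp(\iota T)$ by at most $Cn^{-3/2}$. A replacement preserves the first two moments of $(e_j,r_j)$ and the mean of $q_j$. At every stage, $\|\eta_j\|_4+\|\zeta_j\|_4+\|q_j\|_3\le C$.

*Step 1: Moment bounds.* Suppose $Y_j$ are independent, with variances at least $c^{-1}$ and bounded fourth central moments. Expanding the fourth power gives
$$
\mathbb E\Big(\sum_ja_j(Y_j-\mathbb EY_j)\Big)^4\le C\Big(\sum_ja_j^2\Big)^2\le C\operatorname{Var}\Big(\sum_ja_jY_j\Big)^2 .
$$
Restoring the mean yields $\|\sum_ja_jY_j\|_4\le C\|\sum_ja_jY_j\|_2$. Let $s=\max_\ell s_\ell$. By the definition of $S$ and Assumption 3(ii), at every stage
$$
\|W_j\|_4\le C,\qquad \Big\|s\sum_jh_{ji}e_j\Big\|_4\le C,\qquad s^2\sum_jh_{ji}^2\le c\operatorname{Var}\Big(s\sum_jh_{ji}e_j\Big)\le c^2. \tag{A.2}
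$$

*Step 2: Isolating observation $i$.* Put $U_j=W_j-h_{ji}S\zeta_i$, so that $\|U_j\|_4\le C$. By construction $U_j$ does not involve the $i$th triple. Since $h_{jj}=0$, it does not involve the $j$th either. Substituting into $T$ gives $T=T_0+L+Q$, where
$$
\begin{aligned}
T_0&=\frac{\mu_i\,t'U_i}{\sqrt n}+\sum_{j\ne i}\Big(\frac{e_j\,t'U_j}{\sqrt n}+\frac{q_j\,U_j'BU_j}{n}\Big),\\
L&=\frac{\eta_i\,t'U_i}{\sqrt n}+\Big(\frac{t}{\sqrt n}\sum_{j\ne i}h_{ji}e_j+\frac2n\sum_{j\ne i}h_{ji}q_jBU_j\Big)'S\zeta_i,\\
Q&=\frac{q_i\,U_i'BU_i}{n}+\frac{\zeta_i'SBS\zeta_i}{n}\sum_{j\ne i}h_{ji}^2q_j .
\end{aligned}
$$
Independence gives $\|q_jU_j\|_3=\|q_j\|_3\|U_j\|_3\le C$, and Cauchy–Schwarz gives $s\sum_j|h_{ji}|\le c\sqrt n$. The $i$th triple is independent of the coefficients it multiplies in $L$ and $Q$. The triangle inequality and (A.2) therefore give
$$
\|L\|_3\le Cn^{-1/2},\qquad \|Q\|_2\le Cn^{-1}. \tag{A.3}
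$$

*Step 3: Replacement.* In the identity
$$
\exp\{\iota(L+Q)\}=\exp(\iota L)+\iota Q+\iota Q\{\exp(\iota L)-1\}+\exp(\iota L)\{\exp(\iota Q)-1-\iota Q\},
$$
expand the first term to second order. This gives
$$
\big|\exp\{\iota(L+Q)\}-(1+\iota L+\iota Q-L^2/2)\big|\le|L|^3+|LQ|+Q^2 .
$$
By (A.3), $\mathbb E\exp(\iota T)$ is within $Cn^{-3/2}$ of
$$
\mathbb E\big[\exp(\iota T_0)(1+\iota L+\iota Q-L^2/2)\big].
$$
Conditional on the other triples, $T_0$ is fixed, and this expectation depends on the $i$th triple only through $\mathbb Eq_i$ and the first two moments of $(\eta_i,\zeta_i)$. It is therefore unchanged by the $i$th replacement. ∎

### A.2. Proof of Lemma A.2

*Step 1: A negative moment.* Every Gaussian vector $Y$ with $\mathbb E|Y|^2>0$, whatever its mean, covariance and dimension, satisfies
$$
\mathbb E|Y|^{-1/2}\le8\,(\mathbb E|Y|^2)^{-1/4}. \tag{A.4}
$$
To prove this, normalize $\mathbb E|Y|^2=1$. First let $Y\sim\mathcal N(m,\sigma^2)$ be scalar, so that $\sigma+|m|\ge1$. The case $\sigma=0$ is immediate. Otherwise the density of $Y$ at $x$ is at most $1/(\sigma+|x-m|)$, because the standard normal density $\phi$ satisfies $(1+|u|)\phi(u)\le1$. The density is thus at most $2$ on $[-\frac12,\frac12]$, and
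$$
\mathbb E|Y|^{-1/2}\le\sqrt2+2\int_{-1/2}^{1/2}|x|^{-1/2}\,dx<8 .
$$
For a vector, discard the coordinates that vanish almost surely. The weights $p_k=\mathbb EY_k^2$ sum to one, so convexity of $x^{-1/4}$ gives
$$
|Y|^{-1/2}=\Big(\sum_kp_k\frac{Y_k^2}{p_k}\Big)^{-1/4}\le\sum_kp_k\Big|\frac{Y_k}{\sqrt{p_k}}\Big|^{-1/2}.
$$
Taking expectations proves (A.4).

*Step 2: One endogenous variable.* Let $G$ be the $n\times d$ matrix with rows $n^{-1/2}\tilde W_i'$. By Assumptions 1(i) and 2(i),
$$
\tilde D\succeq c^{-1}G'G,\qquad \mathbb E|Ga|^2\ge c^{-1}\quad\text{for every fixed unit vector }a. \tag{A.5}
$$
If $d=1$, then (A.4) with $Y=G$ and Markov's inequality complete the proof.

*Step 3: Several endogenous variables.* The $\ell$th column of $G$ is $G_\ell=n^{-1/2}s_\ell H(\tilde r_{\ell1},\dots,\tilde r_{\ell n})'$. Let $M_\ell$ project onto the orthogonal complement of the other columns, and put
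$$
\delta_\ell=|M_\ell G_\ell|,\qquad X_\ell=|G_\ell-\mathbb EG_\ell|,\qquad \tau_\ell=\|X_\ell\|_2 .
$$
By Assumption 1, $0<\tau_\ell^2\le Cn^{-1}s_\ell^2\sum_k\lambda_k$.

Condition on $\mathcal F_\ell=\sigma(\tilde r_{kj}:k\ne\ell,\ j\le n)$. Then $M_\ell$ is fixed, and the $\tilde r_{\ell j}$ are independent Gaussians with variances $1/[\operatorname{Var}(r_j)^{-1}]_{\ell\ell}\ge c^{-1}$. In an eigenbasis of $HH'$, the diagonal entries of $M_\ell$ lie in $[0,1]$ and sum to at least $n-d+1$. Thus $\operatorname{tr}(M_\ell HH')\ge\sum_{k\ge d}\lambda_k$, and Assumption 2(ii) gives
$$
\mathbb E[\delta_\ell^2\mid\mathcal F_\ell]\ge\frac{s_\ell^2}{cn}\operatorname{tr}(M_\ell HH')\ge C^{-1}\tau_\ell^2 .
$$
Applying (A.4) conditionally to $M_\ell G_\ell$ yields $\mathbb E(\tau_\ell/\delta_\ell)^{1/2}\le C$. Since also $\|X_\ell/\tau_\ell\|_2=1$, the variable
$$
R=1+\sum_\ell\frac{X_\ell+\tau_\ell}{\delta_\ell}
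$$
is almost surely finite and $O_p(1)$.

Finally, $|a_\ell|\delta_\ell=|M_\ell Ga|\le|Ga|$ for every $a$. Hence (A.5) and the triangle inequality give, simultaneously for all unit vectors $a$,
$$
c^{-1/2}\le|(\mathbb EG)a|+\sum_\ell|a_\ell|\tau_\ell\le|Ga|+\sum_\ell|a_\ell|(X_\ell+\tau_\ell)\le R\,|Ga| .
$$
Therefore $\lambda_{\min}(\tilde D)\ge(cR)^{-2}$. ∎

## Appendix B. Proof of Proposition 1

These examples are not used in the proof of Theorem 1. In each of them $n=2m$ and $\hat\rho=\rho=0$, so there is no estimation error. Also $\eta_i\sim\mathcal N(0,1)$ and $\zeta_i$ is Gaussian or bounded, so the printed moment conditions hold. Besides these, the printed hypotheses consist of Assumptions 2(i) and 3, condition (3.1), and a bound on the scaled column sums of $h_{ji}^2$.

**(a)** Let $H_0$ hold, with $\Pi_i=0$ and $(\varepsilon_i,v_i')'\sim\mathcal N(0,I_{d+1})$. Split the sample into two halves. Set $h_{ij}=1/m$ if $i$ and $j$ lie in different halves, and $h_{ij}=0$ otherwise. Then
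$$
s_\ell^2=m,\qquad \mathbb E[W_iW_i']=I_d,\qquad s_\ell^2\sum_jh_{ji}^2=1,\qquad P=0 .
$$
The eigenvalues of $HH'$ are $1,1,0,\dots,0$, so (3.1) holds. However, $H$ has rank two. For $d\ge3$ the matrix $\hat D$ is therefore always singular, and $\mathrm{JK}(\beta_0)=0$ cannot converge to $\chi_d^2$.

The corresponding gap in the original proof is the last lemma of its Appendix F. That lemma deduces a lower bound on $\lambda_{\min}(\Sigma)$ from lower bounds in probability on $a'\Sigma a$ for each fixed $a$. The singular matrix $\Sigma=gg'$ with $g\sim\mathcal N(0,I_2)$ satisfies its hypotheses.

**(b)** Use the design in (a) with $d=2$, but set $v_i=0$ on the first half of the sample. Now $n^{-1}\sum_i\mathbb E[W_iW_i']=I_2/2$, and the other conditions are unchanged. The vectors $W_i$ are all equal on the first half and zero on the second. Thus $\hat D$ has rank at most one, and again $\mathrm{JK}(\beta_0)=0$.

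**(c)** Let $b=\beta-\beta_0$ be a unit vector. Take $\Pi_1=-\Pi_2=nb$ and $\Pi_i=0$ for $i\ge3$. Let the $v_i$ be i.i.d., bounded and centered, with covariance $I_d$ and $\Pr(v_i=0)=1/2$. Put $\varepsilon_i=\eta_i-v_i'b$, with $\eta_i$ standard normal and independent of $v_i$. Then $e_i=\Pi_i'b+\eta_i$.

Set $h_{13}=h_{23}=1$ and $h_{2k-1,2k}=h_{2k,2k-1}=1$ for $2\le k\le m$, with all other entries zero. Then $S=\mathbb E[W_iW_i']=I_d$ and $H'H=\operatorname{diag}(0,0,3,1,\dots,1)$, so all the design conditions hold. The first two rows of $H$ agree and $\mu_1=-\mu_2$. These means therefore cancel in Assumption 3, which holds with $P=0$.

Apply the central limit theorem and the law of large numbers to the independent pairs $(2k-1,2k)$, $k\ge3$. They show that $N$ is asymptotically $\mathcal N(0,I_d)$ and asymptotically independent of $v_3$, and that
$$
D=I_d+o_p(1)+\frac{e_1^2+e_2^2}{n}\,v_3v_3',\qquad \frac{e_1^2+e_2^2}{n}\to_p\infty .
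$$
By the rank-one inversion formula, $D^{-1}$ converges in probability to the projection onto $v_3^\perp$, which is $I_d$ when $v_3=0$. Hence $\mathrm{JK}(\beta_0)$ converges weakly to an equal mixture of $\chi^2_d$ and $\chi^2_{d-1}$. The same calculation applies to the Gaussian analog, where $\tilde r_3\ne0$ almost surely. It gives $\mathrm{JK}_G(\beta_0)\rightsquigarrow\chi^2_{d-1}$, so the two limits differ. ∎
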